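# The worst-case GMRES for normal matrices with eigenvalues on curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a normal matrix, the largest relative GMRES residual norm in step $k$ is the value of a polynomial min-max problem on the spectrum. Liesen and Tichý bounded this value from below by an explicit expression in $k+1$ eigenvalues, and conjectured that their bound is correct up to a constant factor. We determine the smoothness of a spectral curve that guarantees this. Let the eigenvalues lie anywhere on a fixed finite union of $C^1$ arcs that meet at nonzero angles and whose tangents have a concave modulus of continuity $\omega$. We prove that the worst-case residual norm exceeds the explicit bound by a factor of at most $C\exp\big(C\int_{1/(k+1)}^1\omega(t)^2\,dt/t\big)$. The constant depends on the arcs, but not on the matrix, the step, or the position of the origin. The factor is therefore bounded for ellipses, polygons and crosses, and whenever $\int_0^1\omega(t)^2\,dt/t<\infty$. Conversely, for every $\omega$ we construct an arc on which suitable spectra give a factor of at least $\exp\big(c\int_{1/(k+1)}^1\omega(t)^2\,dt/t\big)$ along a geometrically growing sequence of steps. The main tool is an alternation theorem for complex polynomials on plane graphs.

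*Key words:* GMRES, normal matrices, min-max problem, alternation theorem, square Dini condition

*AMS subject classification:* 65F10, 30E10, 41A50

## 1 Introduction

When GMRES [11] is applied to a normal matrix with spectrum $L$, the largest relative residual norm in step $k$ equals the value $M_k^L$ of a min-max problem for polynomials on $L$ [5, 7]. This does not yet explain how convergence depends on the eigenvalues. For real $L$, the alternation theorem does: some $k+1$ eigenvalues determine $M_k^L$ through an explicit formula [4]. In the complex plane up to $2k+1$ eigenvalues may be needed [10], and the formula is lost.

Liesen and Tichý [9] evaluated the worst case on any $k+1$ complex eigenvalues. Maximizing over these subsets of $L$ gives an explicit lower bound $B_k^L$. For $n$ eigenvalues they proved $M_k^L\le\sqrt{(k+1)(n-k)}\,B_k^L$. They conjectured that the square root can be replaced by a constant, for which they proposed $4/\pi$. They also raised the question of the structure of the good subsets.

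We study these questions for eigenvalues placed arbitrarily on a system of $C^1$ curves. Closed loops, corners and crossings are allowed, but zero angles are not. If the tangents have modulus of continuity $\omega$, the quantity that governs the answer is
$$\Omega_k=\int_{1/(k+1)}^1\frac{\omega(t)^2}{t}\,dt .$$
Theorem 3.3 shows that $M_k^L\le Ce^{C\Omega_k}B_k^L$, where $C$ depends on the curves but not on their position relative to the origin. If $\Omega_k$ is bounded, the explicit formula thus describes the whole worst-case convergence curve up to one constant, regardless of clusters, outliers and the condition number. Theorem 4.1 gives, for each $\omega$, an arc carrying spectra with $M_k^L\ge e^{c\Omega_k}B_k^L$ for $k=4,13,40,\dots$. Hence every curve system of a given smoothness class admits a constant if and only if the square Dini condition $\int_0^1\omega(t)^2\,dt/t<\infty$ holds. We do not determine the best constant for a given curve.

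Much of the theory of extremal polynomials on curves, including Widom's work [14], concerns asymptotics on the whole curve. The closest recent result is due to Buchecker, Eichinger, Rubin and Wennman [2]. Their proof shows that $k+1$ suitable points give an asymptotically exact lower bound for the monic Chebyshev problem on a whole analytic arc. It uses conformal maps and Faber polynomials. For GMRES we need bounds that are uniform over all finite subsets of the curve, including those for which $k$ is comparable to the number of points.

Several ingredients have precedents. Equioscillation of weighted products of distances on an interval is studied in [3], following Fenton. Zeros on a curve are obtained by discretizing a measure in, for example, [13]. Our notion of interlacing uses the orientable divisors of [1]. The square in $\Omega_k$ has the same Pythagorean origin as the one in Jones's theorem [6]. Finally, we recall the idea of nesting three-point clusters from a counterexample built from cube roots of unity in an online collection of open problems, for which we have no precise reference. We claim no priority for the failure of the unrestricted conjecture. The point of Theorem 4.1 is the growth rate on an arc of prescribed smoothness.

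Section 2 contains the definitions and the alternation theorem. The upper bound is proved in Section 3, and its sharpness in Section 4 and the Appendix. Section 5 discusses consequences. Rounding errors are not considered.

## 2 Basic concepts

Let $A$ be nonsingular and normal, let $L$ be the set of its distinct eigenvalues, and let $1\le k<|L|$. Write $\pi_k$ for the polynomials of degree at most $k$ with $p(0)=1$. By [5, 7],
$$\max_{\|r_0\|=1}\ \min_{p\in\pi_k}\|p(A)r_0\|\;=\;M_k^L\;\equiv\;\min_{p\in\pi_k}\ \max_{\lambda\in L}|p(\lambda)| .$$
If $S$ has $k+1$ elements and Lagrange polynomials $l_j^S$, then [9, Section 3]
$$M_k^S=\Big(\sum_{j=1}^{k+1}|l_j^S(0)|\Big)^{-1}. \tag{2.1}$$
We put
$$B_k^L\equiv\max_{S\subseteq L,\ |S|=k+1}M_k^S ,$$
so that $B_k^L\le M_k^L$.

### 2.1 Curve systems

A *modulus* is a continuous, nondecreasing, concave function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. We write $\Omega(x)=\int_x^1\omega(t)^2\,dt/t$, so that $\Omega_k=\Omega(1/(k+1))$.

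**Definition 2.1.** *A compact simple arc is of class $C^{1,\omega}$ if its arc length parametrization satisfies $|\gamma'(s)-\gamma'(t)|\le \mathrm{const}\cdot\omega(|s-t|)$. A curve system of class $C^{1,\omega}$ is a finite union of such arcs, any two of which meet only at common endpoints and leave these in different directions.*

Fix a curve system $\Gamma$ and regard it as a plane graph. Two boundary points of a face can be joined inside that face by a polygonal arc that creates no zero angle. By adding finitely many such arcs we enlarge $\Gamma$ to a 2-connected plane graph $G$, which is again a curve system. We subdivide until two edges share at most one vertex, and each edge has length at most one and satisfies $|\gamma'(s)-\gamma'(t)|\le1/10$.

Let $g+1$ be the number of faces. Every face of a 2-connected plane graph is bounded by a cycle. Hence the two sides of an edge belong to different faces, and so do the sectors at a vertex.

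Write $\Delta(y,r)$ for the closed disc with center $y$ and radius $r$. Since the edges are $C^1$ and all angles are positive, there are $K\ge10$ and $0<\eta_0\le1$ with the following properties.

- **(G1)** The length of $G\cap\Delta(y,r)$ is at most $Kr$.
- **(G2)** A disc of radius $\eta_0$ contains at most one vertex, and two edges that meet it share a vertex. If different edges $e,e'$ share the vertex $v$, then $|y-v|\le K\max\{\operatorname{dist}(y,e),\operatorname{dist}(y,e')\}$ for all $y$.
- **(G3)** If $f$ is a face, $y\in\partial f$ and $0<r\le1$, then some $a\in f\cap\Delta(y,r)$ satisfies $\operatorname{dist}(a,G)\ge r/K$.

These properties are unchanged by translations. In Section 3, $C$ and $c$ denote positive constants that depend only on $\omega$ and on $G$ up to translation.

### 2.2 Alternation on a curve system

An *orientation* of $G$ is obtained by cutting $G$ at its vertices and at finitely many other points, and directing each resulting arc. Let $\operatorname{in}(y)$ be the number of arcs that end at a cut point $y$, and put $\operatorname{in}(y)=1$ elsewhere. A point with $\operatorname{in}(y)=0$ is a *source*. For every function $h$ on $G$,
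$$\sum_y(\operatorname{in}(y)-1)h(y)=\frac12\sum_{\text{arcs}}\big(h(\text{end})-h(\text{start})\big)+\sum_{\text{vertices }v}\Big(\frac{\deg v}{2}-1\Big)h(v). \tag{2.2}$$
In particular, Euler's formula gives $\sum_y(\operatorname{in}(y)-1)=g-1$.

We identify multisets with their counting measures. Two multisets $X,S$ in $G$ *interlace* if, for some orientation,
$$X(y)-S(y)=\operatorname{in}(y)-1\qquad\text{for all }y\in G .$$
For disjoint $X$ and $S$ on an interval, this condition would say that their points alternate, beginning and ending with $S$.

**Theorem 2.1.** *Suppose that $0\notin G$. In each of the $g$ faces $f$ not containing the origin, fix a point $a_f$ and an angle $\vartheta_f$. Let $L\subset G$ be a nonempty finite set containing no vertex, let $w$ be a positive function on $L$, and let $k\ge1$. Then there are interlacing multisets $X$ in $G$ and $S$ in $L$, with $|X|=k+g$ and $|S|=k+1$, such that $P(z)=\prod_{x\in X}(z-x)$ has the following properties.*

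1. *The maximum of $w|P|$ over $L$ is attained at every point of $S$.*
2. *$\arg\big(P(a_f)/P(0)\big)=\vartheta_f \pmod{2\pi}$ for all $f$.*

**Proof.** *Step 1: a family of polynomials.* Give each edge a reference direction. A flow is a real function $\phi$ of bounded variation on each edge. Its divergence is the measure that equals $d\phi$ inside the edges. Its mass at a vertex is the sum of the limits of $\phi$ on the edges starting there, minus the sum on the edges ending there. The total mass of a divergence is zero.

Fix a vertex $o$, and let $\mathfrak m$ be arc length on $G$, normalized to mass $1/2$. Let $\mathcal T$ be the simplex of nonnegative vectors $\tau=(\tau_\lambda)_{\lambda\in L}$ with sum $k+1/2$. Since $G$ is connected, there is a flow $\phi_\tau$, affine in $\tau$, with
$$\operatorname{div}\phi_\tau=\sum_{\lambda\in L}\tau_\lambda\delta_\lambda+\mathfrak m-(k+1)\delta_o .$$
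Let $\chi_f$ be the unit circulation around $\partial f$, with its sign chosen so that
$$\int_G\chi_{f'}(\zeta)\Big(\frac1{\zeta-a_f}-\frac1\zeta\Big)d\zeta=2\pi\mathbf i\,\delta_{ff'} . \tag{2.3}$$
For $\beta\in\mathbb R^g$ put $\phi=\phi_\tau+\sum_f\beta_f\chi_f$. This flow increases strictly along each edge. With $e_v$ the number of edges starting at $v$, define
$$X=\operatorname{div}\lfloor\phi\rfloor+(k+1)\delta_o+\sum_v(e_v-1)\delta_v . \tag{2.4}$$

This is an integer measure of total mass $k+g$, and it is nonnegative inside the edges. On an edge starting at $v$, the limit of $\lfloor\phi\rfloor+1$ at $v$ is strictly larger than that of $\phi$. On an edge ending at $v$, the limit of $\lfloor\phi\rfloor$ is strictly smaller than that of $\phi$. Thus $X(v)>-1$, and $X$ is a multiset.

For $z\notin G$, the monic polynomial with zeros $X$ is
$$P(z)=(z-o)^{k+1}\prod_v(z-v)^{e_v-1}\,\exp\Big(-\int_G\lfloor\phi(\zeta)\rfloor\,\frac{d\zeta}{\zeta-z}\Big). \tag{2.5}$$
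Since $\phi$ takes integer values at only finitely many points, $\lfloor\phi\rfloor\in L^1(G)$ depends continuously on $(\tau,\beta)$. So do the values (2.5), and hence the coefficients of $P$.

*Step 2: a fixed point.* By (2.3) and (2.5), there is a continuous branch $\Theta_f(\tau,\beta)$ of $\arg(P(a_f)/P(0))$ for which $\Theta_f+2\pi\beta_f$ is bounded on $\mathcal T\times\mathbb R^g$. Assign to $(\tau,\beta)$ the set of all $(\tau',\beta')$ such that $\tau'\in\mathcal T$ is supported on the maximum points of $w|P|$ in $L$, and
$$\beta_f'=\beta_f+(\Theta_f-\vartheta_f)/2\pi .$$
This correspondence has a closed graph and nonempty convex values. It maps the product of $\mathcal T$ and a large cube into itself. By Kakutani's theorem [8] it has a fixed point. There property 2 holds, and $\tau$ is supported on the maximum points of $w|P|$.

*Step 3: rounding.* Cut $G$ into pieces at the vertices and at the points of $L$. Replace each piece by two consecutive directed links with a middle node. Let the links carry the limits $\phi^-<\phi^+$ of $\phi$ at the start and the end of the piece. Add a node $*$ and the following links:

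- one from $o$ to $*$, carrying $k+1$;
- one from $*$ to each $\lambda\in L$, carrying $\tau_\lambda$;
- one from $*$ to each middle node, carrying $\phi^+-\phi^-$.

The result is a circulation in a finite network. Incidence matrices of directed graphs are totally unimodular [12, Chapter 19]. The circulation is therefore a convex combination of integer circulations in which each value is replaced by its floor or its ceiling. The links from $*$ to the middle nodes carry a total of $1/2$, so one of these integer circulations vanishes on all of them.

This circulation defines an integer flow $\psi$, constant on each piece, with $\operatorname{div}\psi=S-(k+1)\delta_o$. Here $S$ is a multiset of size $k+1$ in the support of $\tau$, so property 1 holds.

On each piece $\lfloor\phi^+\rfloor\le\psi\le\lceil\phi^-\rceil$, and hence $\psi-\lfloor\phi\rfloor\in\{0,1\}$. Orient $G$ along the reference direction where this difference is one, and against it where it is zero. By (2.4),
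$$X-S=-\operatorname{div}(\psi-\lfloor\phi\rfloor)+\sum_v(e_v-1)\delta_v=\operatorname{in}-1 .\qquad\square$$

## 3 Worst-case residual norm

The polynomial in Theorem 2.1 has $g$ zeros too many. We compensate by placing poles at the points $a_f$, which we now choose.

Suppose that $0\notin G$. For a face $f$ not containing the origin, put $d_f=\operatorname{dist}(0,f)$. Apply (G3) with $r=\min\{d_f,1\}$ at a point of $\partial f$ nearest to the origin. This gives $a_f\in f$ with
$$|a_f|\le2d_f,\qquad \operatorname{dist}(a_f,G)\le1,\qquad |a_f-z|\ge c\min\{|z|,1\}\quad(z\in G). \tag{3.1}$$
The last inequality follows from the first if $d_f\le|z|/4$, and from (G3) otherwise.

For a source $z$ of an orientation, define
$$D=\operatorname{in}-1+\delta_z-\sum_f\delta_{a_f},\qquad u(\zeta)=\log\frac{|\zeta-z|}{|\zeta|},\qquad \rho(z)=\exp\int u\,dD .$$
The finitely supported measure $D$ has total mass zero and has no mass at $z$ or at the origin. We will see that $M_k^L/B_k^L$ is bounded by a sum of the numbers $\rho(z)$.

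### 3.1 A single source

**Lemma 3.1.** *For every orientation of $G$ and every source $z$, we have $\rho(z)\le C$.*

**Proof.** By (2.2), every function $h$ satisfies
$$\Big|\int h\,dD\Big|\le C\big(\operatorname{Var}_Gh+\operatorname{osc}_{G\cup\{a_f\}}h\big), \tag{3.2}$$
where the first term is the total variation along the edges. Put
$$\eta=\min\{|z|/2,\eta_0\},\qquad h_0(\zeta)=\log\max\{|\zeta-z|,\eta\}-\log\max\{|\zeta|,\eta\}.$$
Then
$$\log\rho(z)=\int h_0\,dD+\int_0^\eta D(\Delta(0,r))\frac{dr}r-\int_0^\eta D(\Delta(z,r))\frac{dr}r . \tag{3.3}$$
If $\eta=|z|/2$, then $|h_0|\le\log3$ and $|\nabla h_0|\le C\eta/(\eta+|\zeta|)^2$. If $\eta=\eta_0$, then $h_0$ has Lipschitz constant at most $2/\eta_0$. In either case (G1), (3.1) and (3.2) bound the first term in (3.3).

Let $y\in\{0,z\}$. Call $r$ *exceptional* for $y$ if $r\in[\delta/K,K\delta]$, where $\delta$ is the distance from $y$ to some vertex or edge. The exceptional radii contribute $\pm\int h\,dD$ to (3.3), where $h(\zeta)$ is the integral of $dr/r$ over the exceptional $r$ with $|\zeta-y|\le r<\eta$. This function is bounded by $C$. It varies only on a bounded number of annuli with radius ratio $K^2$, and there $|\nabla h|\le1/|\zeta-y|$. By (G1) and (3.2), its contribution is bounded.

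Now let $r<\eta$ be nonexceptional, and put $\Delta=\Delta(y,r)$. Every edge or vertex meeting $\Delta$ has distance $\delta<r/K$ from $y$. Let $\gamma(t_0)$ be a nearest point of such an edge. Then $|\gamma(t)-y|\le3\delta<r$ for $|t-t_0|\le2\delta$, and beyond this range $|\gamma(t)-y|$ increases with $|t-t_0|$. Thus the edge meets $\Delta$ in a subarc.

By (G2), the set $G\cap\Delta$ is empty, or an arc with $N=2$ ends on $\partial\Delta$, or a star around a vertex $v$ with $N=\deg v$ ends on $\partial\Delta$. We discard the finitely many radii for which a cut point lies on $\partial\Delta$. In the nonempty cases, counting arcs in this tree gives
$$\sum_{\zeta\in G\cap\Delta}(\operatorname{in}(\zeta)-1)=\iota-1,$$
where $\iota\in[0,N]$ is the number of ends at which the orientation enters $\Delta$.

For $y=z$ we obtain $D(\Delta)\ge-\#\{f:a_f\in\Delta\}$. By (3.1), the right-hand side vanishes for $r<c\eta$. These radii therefore contribute at most $C$ to (3.3).

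For $y=0$ we have $z\notin\Delta$, and we claim that $D(\Delta)\le0$. This is clear if $G\cap\Delta$ is empty. Otherwise $N$ different faces come within distance $r/K$ of the origin. At least $N-1$ of them do not contain it, and by (3.1) their points $a_f$ lie in $\Delta$. Hence $D(\Delta)\le\iota-1-(N-1)\le0$. $\square$

### 3.2 The sum over all sources

**Lemma 3.2.** *If an orientation of $G$ has exactly $k+1$ sources, none of them a vertex, then*
$$\sum_{\text{sources }z}\rho(z)\le Ce^{C\Omega_k}.$$

**Proof.** Split each edge at a point nearest to the origin. It suffices to sum over the sources on one of the resulting arcs. Parametrize it by arc length $t\in[\delta,\delta+\ell]$, where $\ell\le1$ and $\delta=|\gamma(\delta)|=\min|\gamma|$. Then
$$t/4\le|\gamma(t)|\le t,\qquad |\gamma(t)-\gamma(s)|\ge0.9\,|t-s| .$$

Let $s_1<\dots<s_p$ be the parameters of its sources. Between $s_i$ and $s_{i+1}$ there is exactly one parameter $x_i$ at which $\operatorname{in}=2$. Fix $j$, write $s=s_j$, and put
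$$E=\bigcup_{i<j}[s_i,x_i]\ \cup\ \bigcup_{i>j}[x_{i-1},s_i].$$
Reversing the orientation on $E$ makes $\operatorname{in}=1$ at all $x_i$ and at all $s_i\ne s$. It changes no other value of $\operatorname{in}$. Lemma 3.1, applied to the new orientation, gives
$$\rho(\gamma(s))\le C\exp\Big(-\int_E\operatorname{sgn}(t-s)\,u'(t)\,dt\Big), \tag{3.4}$$
where now $u(t)=\log|\gamma(t)-\gamma(s)|-\log|\gamma(t)|$.

We compare $u$ with the function $v(t)=\log|1/t-1/s|$, whose derivative is $s/(t(t-s))$. Define
$$\nu_j=\exp\Big(-\int_E|v'(t)|\,dt\Big)=\frac{\prod_i|1/s_j-1/x_i|}{\prod_{i\ne j}|1/s_j-1/s_i|}.$$
The rational function $\prod_i(\xi-1/x_i)/\prod_i(\xi-1/s_i)$ has interlacing real zeros and poles. Its residues are therefore positive, and they equal the $\nu_j$. Its behavior at infinity gives
$$\sum_{j=1}^p\nu_j=1. \tag{3.5}$$

Let $m$ be the mean of the unimodular function $\gamma'(\cdot)/\gamma'(t)$ over an interval of length $\tau$ with endpoint $t$. Then $|m-1|\le\min\{1/10,C\omega(\tau)\}$. Since $1-\operatorname{Re}\xi=|1-\xi|^2/2$ for $|\xi|=1$, we also have $\operatorname{Re}m=1+O(\omega(\tau)^2)$. Consequently
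$$\operatorname{Re}(1/m)=1+O(\omega(\tau)^2).$$
With suitable means of this kind, $\gamma(t)-\gamma(s)=\gamma'(t)(t-s)m$ and $\gamma(t)=\gamma'(t)\,t\,(m+O(\delta/t))$. Hence
$$\frac d{dt}\log|\gamma(t)-\gamma(s)|=\frac{1+O(\omega(|t-s|)^2)}{t-s},\qquad \frac d{dt}\log|\gamma(t)|=\frac{1+O(\omega(t)^2+\delta/t)}{t}.$$
These derivatives are also bounded in modulus by $C/|t-s|$ and $4/t$, respectively. Moreover, $|u'(t)|\le|\gamma(s)|/(|\gamma(t)|\,|\gamma(t)-\gamma(s)|)$. It follows that
$$|u'(t)-v'(t)|\le C\begin{cases}\omega(t)^2/t+\delta/t^2+1/s,& t<s/2,\\ \omega(|t-s|)^2/|t-s|+1/s,&|t-s|\le s/2,\\ s/t^2,& t>3s/2.\end{cases}$$
The terms without $\omega$ have bounded integrals over their ranges.

For the remaining terms, use the variable $\tau=t$ in the first range, and $\tau=|t-s|$ on each half of the second. In all three cases $\tau\le1$. In the first case this holds because $\delta<s/2$ implies $s<2\ell$. Also $|v'|\ge2/(3\tau)$, so each corresponding part of $E$ has measure at most $\frac32\log(1/\nu_j)$ with respect to $d\tau/\tau$. As $\omega$ is nondecreasing, the integral of $\omega(\tau)^2\,d\tau/\tau$ over such a set is at most $\Omega(\nu_j^{3/2})\le\frac32\Omega(\nu_j)$. Thus (3.4) yields
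$$\rho(\gamma(s_j))\le C\,\nu_j\,e^{C_1\Omega(\nu_j)} .$$

Since $C_1\omega(\tau)^2\le1$ for small $\tau$, we have $e^{C_1(\Omega(\nu)-\Omega_k)}\le C/((k+1)\nu)$ for $\nu\le1/(k+1)$. For larger $\nu$ we have $\Omega(\nu)\le\Omega_k$. Therefore
$$\rho(\gamma(s_j))\le Ce^{C_1\Omega_k}\Big(\nu_j+\frac1{k+1}\Big).$$
Summing and using (3.5) completes the proof. $\square$

### 3.3 Worst case in a general step

**Theorem 3.3.** *For every curve system $\Gamma$ of class $C^{1,\omega}$ there is a constant $C$ with the following property. If the spectrum $L$ of a nonsingular normal matrix lies on $\Gamma$ or on any translate of $\Gamma$, then*
$$B_k^L\;\le\;M_k^L\;\le\;Ce^{C\Omega_k}B_k^L,\qquad 1\le k<|L| . \tag{3.6}$$
*In particular, if $\int_0^1\omega(t)^2\,dt/t<\infty$, then $M_k^L/B_k^L$ is bounded by a constant depending only on $\Gamma$.*

**Proof.** Both $M_k^L$ and $B_k^L$ depend continuously on the distinct nonzero points of $L$. After translating $G$ and making arbitrarily small perturbations, we may assume that $L\subset G$, that $L$ contains no vertex, and that $0\notin G$.

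On the polynomials of degree at most $k$, with the maximum norm on $L$, evaluation at the origin has norm $1/M_k^L$. By the Hahn–Banach theorem there are numbers $c_\lambda$ with
$$\sum_{\lambda\in L}c_\lambda p(\lambda)=p(0)\quad(\deg p\le k),\qquad \sum_{\lambda\in L}|c_\lambda|=1/M_k^L .$$
Choose the $a_f$ as in (3.1), and put $Q(z)=\prod_f(z-a_f)$. Let $P$ have degree $k+g$ and satisfy $P(0)\ne0$. The partial fraction expansion of $F=P/Q$ gives
$$\sum_{\lambda\in L}c_\lambda F(\lambda)=F(0)\Big(1+\sum_f\kappa_f\frac{P(a_f)}{P(0)}\Big),\qquad \kappa_f=\frac{Q(0)}{Q'(a_f)}\Big(\frac1{a_f}+\sum_{\lambda\in L}\frac{c_\lambda}{\lambda-a_f}\Big).$$

The $\kappa_f$ do not depend on $P$. Apply Theorem 2.1 with $w=1/|Q|$ and $\vartheta_f=-\arg\kappa_f$, taking any angle if $\kappa_f=0$. Every term $\kappa_fP(a_f)/P(0)$ is then nonnegative, so
$$\max_L|F|\ge M_k^L\,|F(0)|>0. \tag{3.7}$$
In particular, $P$ does not vanish on $S$. The identity $X-S=\operatorname{in}-1$ now shows that $S$ consists of $k+1$ distinct points $z_j$, and that these are exactly the sources.

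For the source $z_j$ we have $D=X-\sum_{i\ne j}\delta_{z_i}-\sum_f\delta_{a_f}$. Hence
$$\rho(z_j)=|l_j^S(0)|\,\frac{|F(z_j)|}{|F(0)|}\ \ge\ M_k^L\,|l_j^S(0)|,$$
by (3.7) and because $|F(z_j)|=\max_L|F|$. Summing over $j$ and using (2.1) and Lemma 3.2, we get $M_k^L/M_k^S\le Ce^{C\Omega_k}$. $\square$

**Remark 3.1.** The same constant works for the weighted problem $\min_{p\in\pi_k}\max_Lw|p|$, for every positive weight $w$. In the proof, replace $|c_\lambda|$ by $|c_\lambda|/w(\lambda)$ and $|l_j^S(0)|$ by $|l_j^S(0)|/w(z_j)$, and apply Theorem 2.1 with the weight $w/|Q|$.

## 4 Sharpness of the bound

We now show that the exponent $\Omega_k$ in (3.6) has the right order for every modulus.

**Theorem 4.1.** *For every modulus $\omega$ there are an arc $\Gamma$ of class $C^{1,\omega}$, with $0\notin\Gamma$, and a constant $c>0$ with the following property. For each $d\ge1$ and $k=(3^{d+1}-1)/2$, some set $L\subset\Gamma$ of $2\cdot3^d$ points satisfies*
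$$M_k^L\ge e^{c\Omega_k}B_k^L .$$

The construction uses a ternary tree with levels $0,\dots,d$ and parameters $q\ge\theta_0\ge\theta_1\ge\dots>0$. Each node $I$ has a center $w_I\in\mathbb C$. If $I$ is an inner node, of level $j<d$, its children $I_1,I_2,I_3$ have the centers
$$w_{I_a}=w_I+q^jp_a,\qquad (p_1,p_2,p_3)=(-1,\ \mathbf i\theta_j,\ 1). \tag{4.1}$$
Let $Z$ be the set of the $n=3^d$ centers of level $d$. Put $W(z)=\prod_{w\in Z}(z-w)$, and let $m=(n-1)/2$ be the number of inner nodes. For a complex measure $\mu$ on $Z$, write
$$R_\mu(z)=\sum_{w\in Z}\frac{\mu(w)}{z-w}.$$

Proposition A.1 in the Appendix provides absolute constants $q\in(0,1/100)$ and $c_0>0$, and a monic divisor $T$ of $W'$ of degree $m$, with the following property. If $\mu$ has total mass one and $R_\mu$ has the same zeros in $\mathbb C\setminus Z$ as $T$, then
$$\sum_{w\in Z}|\mu(w)|\ge\exp\Big(c_0\sum_{j<d}\theta_j^2\Big). \tag{4.2}$$

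**Proof of Theorem 4.1.** *The arc.* Take $\theta_j=q\,\omega(q^j)/\omega(1)$, and let the root center have real part $4$. Choose a smooth function $b$ that equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. Continue the tree indefinitely and define
$$y(x)=\sum_{j\ge0}\ \sum_{I\text{ of level }j}\theta_jq^j\,b\Big(\frac{x-\operatorname{Re}w_I}{q^j}\Big),\qquad 2\le x\le6 .$$
The derivatives of the summands have disjoint supports and tend uniformly to zero as $j\to\infty$. Over a distance $\tau$, each varies by at most $C\theta_j\min\{1,\tau/q^j\}\le C\omega(\tau)$, by concavity. Thus the graph $\Gamma_0$ of $y$ is of class $C^{1,\omega}$. Since $\tau\le C\omega(\tau)$ on bounded intervals, so is $\Gamma=\{1/z:z\in\Gamma_0\}$.

For a given $d$, put the root center at $4+\mathbf i\sum_{j\ge d}\theta_jq^j$. Then $Z\subset\Gamma_0$.

*The spectrum.* Note that $k=n+m$, and write $W'=nTU$ with $U$ monic of degree $m$. For small $\varepsilon>0$, add to each $w\in Z$ a partner on $\Gamma_0$ at distance $\varepsilon h_w$, where
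$$h_w=\frac{|w|^k}{|T(w)W'(w)|}.$$
Let $\widetilde Z$ be the resulting set of $2n$ points, let $\widetilde W$ be the monic polynomial with these zeros, and put $L=\{1/z:z\in\widetilde Z\}$.

For $p\in\pi_k$, the polynomial $z^kp(1/z)U(z)$ is monic of degree $2n-1$. Lagrange interpolation gives
$$1=\sum_{z\in\widetilde Z}\frac{z^kp(1/z)U(z)}{\widetilde W'(z)} .$$
Therefore, as $\varepsilon\to0$,
$$\frac1{M_k^L}\le\frac{2+o(1)}\varepsilon\sum_{w\in Z}\frac{|w|^k|U(w)|}{h_w|W'(w)|^2}=\frac{2+o(1)}\varepsilon . \tag{4.3}$$

Now let $S\subset L$ have $k+1$ points, of which $1+s_w$ come from the pair at $w$. Then $s_w\in\{-1,0,1\}$ and $\sum_w s_w=m+1$. Hence
$$T(z)\prod_{w\in Z}(z-w)^{-s_w}=R_\mu(z)$$
for a measure $\mu$ of total mass one, to which (4.2) applies.

In terms of the reciprocals $z_j$ of the points of $S$, we have $|l_j^S(0)|=|z_j|^k/\prod_{i\ne j}|z_j-z_i|$. For each of the two points of a pair with $s_w=1$, this equals $(|\mu(w)|+o(1))/\varepsilon$. Since $\mu$ vanishes at the other points of $Z$,
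$$\frac1{M_k^S}\ge\frac{2+o(1)}\varepsilon\exp\Big(c_0\sum_{j<d}\theta_j^2\Big).$$
There are only finitely many choices of $S$. By (4.3), a sufficiently small $\varepsilon$ gives $M_k^L/B_k^L\ge\exp\big(\frac{c_0}2\sum_{j<d}\theta_j^2\big)$. Finally, $k+1\le q^{-d}$, and so
$$\sum_{j<d}\omega(q^j)^2\ge\frac{\Omega(q^d)}{\log(1/q)}\ge\frac{\Omega_k}{\log(1/q)} .\qquad\square$$

## 5 Concluding discussion

*1. The decisive eigenvalues.* On a square Dini curve system, the proof of Theorem 3.3 describes a subset $S$ that determines the worst case up to a constant. It consists of maximum points on $L$ of $|P/Q|$, where $Q$ is independent of $L$ and $k$, and it interlaces the zeros of $P$ on $G$. By [9, Section 3], a unit initial residual whose squared eigenvector components are proportional to $|l_j^S(0)|$ on $S$, and zero elsewhere, attains $M_k^S$. It is therefore within a constant factor of the worst case in step $k$.

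*2. Inclusion regions.* Let $E$ be an infinite compact set with $0\notin E$ whose boundary lies on a square Dini curve system. A filled polygon is an example. The min-max value on $E$ equals that on a finite subset of $\partial E$, by the maximum principle and [10]. Theorem 3.3 then shows that this value is attained, up to a constant independent of $k$, by a normal matrix of order $k+1$ with spectrum in $E$. No smaller order gives a nonzero residual in step $k$.

*3. The threshold.* On every piecewise $C^1$ curve system without zero angles, $\Omega_k=o(\log k)$, so the ratio $M_k^L/B_k^L$ is at most $k^{o(1)}$. Suppose that $\omega(t)=(\log 1/t)^{-\alpha}$ near zero. The ratio is bounded for $\alpha>1/2$. For $\alpha=1/2$, both our upper bound and our examples grow like powers of $\log k$. For $0<\alpha<1/2$, both have logarithms of order $(\log k)^{1-2\alpha}$. These results concern smoothness classes. They do not characterize the individual curves that admit a constant, and they leave open the case of cusps and tangencies.

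## Appendix

**Proposition A.1.** *There are absolute constants $q\in(0,1/100)$ and $c_0>0$ with the following property. For every tree (4.1) with $q\ge\theta_0\ge\dots\ge\theta_{d-1}>0$, the polynomial $W'$ has a monic divisor $T$ of degree $m$ such that (4.2) holds whenever $\mu$ has total mass one and $R_\mu$ has the same zeros in $\mathbb C\setminus Z$ as $T$.*

**Proof.** All constants in this proof are absolute, and $o(1)$ refers to $q\to0$, uniformly in all other data. Write $\mu(I)$ for the mass of the leaves at or below a node $I$.

Call a level $j$ *regular* if $\theta_i\le2^{j-i}\theta_j$ for all $i\le j$. Any other level satisfies $\theta_j^2<\sum_{i<j}4^{i-j}\theta_i^2$. The regular levels therefore carry at least two thirds of $\sum_{j<d}\theta_j^2$.

*Step 1: a local expansion.* Fix an inner node $I$ of level $j$, and put $z=w_I+q^j\xi$. For an inner node $H$, let $t=t(H)$ be its distance from $I$ in the tree. At most $4^t$ nodes have distance $t$. For any $\mu$, telescoping gives
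$$q^jR_\mu(z)=\sum_{a=1}^3\frac{\mu(I_a)}{\xi-p_a}+\sum_{H\ne I}\sum_{a=1}^3\mu(H_a)K_{H,a}(z). \tag{A.1}$$
If $H$ is an ancestor of $I$, then $K_{H,a}=0$ for the child on the path to $I$, and $K_{H,a}=q^j/(z-w_{H_a})$ for the other two children. For all other $H$,
$$K_{H,a}=\frac{q^j(w_{H_a}-w_H)}{(z-w_{H_a})(z-w_H)} .$$

Let $\xi$ range over a fixed compact subset of $\mathbb C\setminus\{-1,0,1\}$. Let $i$ be the level of the last common ancestor of $H$ and $I$, which may be $H$ or $I$ itself. Each factor in the denominators has modulus comparable to $q^i$, and imaginary part $O(q^i(\theta_i+|\operatorname{Im}\xi|))$. If $H$ has level $h$, then $t=j+h-2i$, and $w_{H_a}-w_H$ has modulus at most $q^h$ and imaginary part at most $\theta_iq^h$. Hence
$$K_{H,a}=O(q^t),\qquad\text{and for regular }j,\qquad \operatorname{Im}K_{H,a}=O\big((2q)^t(\theta_j+|\operatorname{Im}\xi|)\big). \tag{A.2}$$

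*Step 2: the polynomial $T$.* Take for $\mu$ the uniform measure on $Z$, scaled so that $\mu(I)=1$. Then $R_\mu$ is a multiple of $W'/W$, and $\mu(H_a)\le3^t$. The right-hand side of (A.1) is $\frac13\sum_a(\xi-p_a)^{-1}+O(q)$. By Rouché's theorem it has a zero
$$\xi_I=\xi_*+o(1),\qquad \xi_*=-1/\sqrt3 .$$
We have $\sum_a|\xi_I-p_a|^{-2}=9+o(1)$ and $|\xi_I-p_2|^{-2}=3+o(1)$. Taking imaginary parts in (A.1) and using (A.2) therefore gives
$$\operatorname{Im}\xi_I=\big(\tfrac13+o(1)\big)\theta_j\qquad\text{for regular }j. \tag{A.3}$$

Put $x_I=w_I+q^j\xi_I$. In the coordinate $\xi$ of $I$, every other $x_H$ and every leaf either lies within $O(q)$ of $\{-1,0,1\}$ or has modulus at least $c/q$. In particular, the $x_I$ are distinct zeros of $W'$. We define $T(z)=\prod_I(z-x_I)$.

*Step 3: cancellation near one node.* From now on let $\mu$ be as in the proposition. For inner nodes put
$$m_H=\sum_a|\mu(H_a)|,\qquad \delta_H=m_H-|\mu(H)|\ge0 .$$
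Call $I$ *dominant* if $m_I>0$ and $m_H\le1000^{t(H)}m_I$ for all inner nodes $H$. We claim that a dominant node of regular level $j$ satisfies
$$\theta_j^2\,m_I\le C\,\Sigma,\qquad \Sigma=\sum_H100^{-t(H)}\delta_H, \tag{A.4}$$
where the sum includes $H=I$.

To prove this, multiply $\mu$ by a scalar so that $m_I=1$ and $\mu(I)\ge0$. We may assume $\delta_I<\theta_j^2$, since otherwise (A.4) is immediate. Then $\mu(I)\ge1/2$.

Write $\mu(H)=|\mu(H)|e_H$ with $|e_H|=1$. Complex numbers $b_l=|b_l|e_l$ with sum $b=|b|e$, where $|e_l|=|e|=1$, satisfy
$$\sum_l|b_l|\,|e_l-e|^2=2\Big(\sum_l|b_l|-|b|\Big).$$
Let $J$ be the last common ancestor of $H$ and $I$. Apply this identity to the partition of $J$ into $H_a$ and the subtrees branching off the path to $H_a$. Do the same with $I$ in place of $H_a$. The sum of the numbers $\delta$ along the path from $I$ to $H$ is at most $100^t\Sigma$. We obtain
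$$|\mu(H_a)|\,|e_{H_a}-e_J|^2\le2\cdot100^t\Sigma,\qquad |1-e_J|^2\le4\cdot100^t\Sigma .$$
Dominance now implies
$$\big|\mu(H_a)-|\mu(H_a)|\big|\le4\cdot10^{4t}\sqrt\Sigma . \tag{A.5}$$

Put $\alpha_a=|\mu(I_a)|$. The same identity, applied to the children of $I$, shows that $\mu(I_a)=\alpha_a+O(\sqrt{\delta_I})=\alpha_a+o(1)$. By (A.1), (A.2) and dominance,
$$q^jR_\mu(z)=\frac{\alpha_1}{\xi+1}+\frac{\alpha_2}{\xi}+\frac{\alpha_3}{\xi-1}+o(1)$$
locally uniformly off $\{-1,0,1\}$.

Consider any limit of the probability vectors $\alpha$ as $q\to0$. The limiting function vanishes at $\xi_*$. By Hurwitz's theorem and the hypothesis on the zeros of $R_\mu$, it has no other zero off $\{-1,0,1\}$. If $\alpha_2$ and $\alpha_3$ were both positive, it would have a zero in $(0,1)$. Thus in the limit either $\alpha_2=0$ or $\alpha=(1+\xi_*,-\xi_*,0)$. The quantity
$$\Lambda(\alpha)=\frac{\alpha_1}{(\xi_*+1)^2}-\frac{2\alpha_2}{\xi_*^2}+\frac{\alpha_3}{(\xi_*-1)^2}$$
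exceeds $0.4$ in the first case and equals $\frac32(1-\sqrt3)$ in the second. By compactness, $|\Lambda(\alpha)|\ge1/3$ for all sufficiently small $q$.

By (A.3),
$$\sum_a\alpha_a\operatorname{Im}\frac1{\xi_I-p_a}=-\frac{\theta_j}3\big(\Lambda(\alpha)+o(1)\big).$$
Take imaginary parts in (A.1) at the zero $x_I$, and replace every mass by its modulus. By (A.2) and (A.5),
$$\frac{\theta_j}{10}\le C\theta_j\sum_{t\ge1}(8000\,q)^t+C\sqrt\Sigma\,\sum_{t\ge0}(40000\,q)^t .$$
For small $q$ this gives $\theta_j\le C\sqrt\Sigma$, which is (A.4). We now fix $q$.

*Step 4: summation over the levels.* Return to the normalization of total mass one. Let $N_j$ be the sum of $|\mu(I)|$ over the nodes of level $j$. Then
$$1=N_0\le N_1\le\dots\le N_d=\sum_{w\in Z}|\mu(w)| .$$
On level $i$, the $m_H$ sum to $N_{i+1}$ and the $\delta_H$ sum to $N_{i+1}-N_i$.

Call a level $j<d$ *calm* if $N_i\le2^{i-j}N_j$ for all $i\ge j$. Proceeding from the smallest one, we can cover the other levels by disjoint intervals $[j,i)$ with $N_i>2^{i-j}N_j$. Hence there are at most $\log_2N_d$ of them.

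Let $j$ be calm and regular. Then $N_{i+1}\le2^{|i-j|+1}N_j$ for all $i<d$. A node that is not dominant satisfies $m_I\le\sum_{H\ne I}1000^{-t(H)}m_H$. The sum of $m_I$ over such nodes of level $j$ is thus at most
$$\sum_{t\ge1}250^{-t}(2t+1)2^{t+1}N_j\le N_j/2 .$$
The dominant nodes of level $j$ therefore have $\sum m_I\ge N_j/2$. Summing (A.4) over them gives
$$\theta_j^2N_j\le C\sum_{i<d}25^{-|i-j|}(N_{i+1}-N_i).$$
Since $N_{i+1}-N_i\le N_{i+1}\log(N_{i+1}/N_i)$, it follows that
$$\theta_j^2\le C\sum_{i<d}2^{-|i-j|}\log\frac{N_{i+1}}{N_i}.$$

Sum this over the calm regular levels, and use $\theta_j\le1$ on the remaining regular levels. We obtain $\frac23\sum_{j<d}\theta_j^2\le C\log N_d$, which is (4.2). $\square$
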